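# Sure Screening in Span for Every Design under Continuous Slab Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Theorems on sure screening assume that the true predictors can be told apart from the others. This paper removes that assumption when the nonzero coefficients are random. The goal is to select $d$ of the $P$ predictors so that every true predictor lies within Euclidean distance $t$ of their span.

Suppose that at most $k$ coefficients are nonzero, that they have bounded conditional densities and are bounded with high probability, and that the noise is Gaussian. We show that a greedy merge of posterior draws reaches the goal for every design matrix. For fixed $d\ge k$, fixed coefficient bounds and a fixed error probability, it attains $t=O(\sigma\sqrt{\log P}\,P^{k/(d+1-k)})$. For $k\ge2$, no procedure improves the exponent over all designs. With $d$ of order $k\log P$, the distance $t/\sigma$ is polynomial in $k$ and $\log P$, whatever the size or conditioning of the design.

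There is also one rule that has this guarantee for every true model. For arbitrary fixed coefficients, in contrast, order $\min(n,P)$ predictors can be necessary even when $k=2$. The proof uses the polynomial method developed for the Kakeya problem. The results are statistical and do not bound the time needed to sample the posterior.

## The problem

We study variable screening in the linear model

$$y=X\beta+\varepsilon, \tag{1}$$

where $X=(x_1,\dots,x_P)\in\mathbb R^{n\times P}$ is arbitrary, $P\ge3$, and $\beta$ vanishes outside a model $\xi\subset\{1,\dots,P\}$ with $|\xi|\le k$. Here $1\le k\le P$. Norms are Euclidean, so a standardized predictor has norm $\sqrt n$.

A small set containing $\xi$ cannot be found for every design, since a true predictor may have many copies. We ask instead that the selected predictors reproduce each true one. Say that $T$ **covers $\xi$ at tolerance $t$** if

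$$\operatorname{dist}\big(x_j,\ \operatorname{span}\{x_l:l\in T\}\big)\le t\qquad\text{for every } j\in\xi. \tag{2}$$

This property has three direct consequences.

- Discarding all predictors farther than $t$ from the span of $T$ loses no true predictor. What remains has dimension $|T|$ or less, up to the tolerance.
- If a true predictor is farther than $t$ from the span of any $|T|$ others, it belongs to $T$. Thus (2) is ordinary sure screening for identifiable predictors.
- Every other mean $X\beta'$ with the same model is within $t\|\beta'\|_1$ of the span of $T$.

Predicting $X\beta$ controls one linear combination of the true predictors. Property (2) concerns each of them. The question is how large $|T|$ must be when nothing is assumed about $X$.

## Penalized Likelihood and Screening Approaches

The standard guarantees restrict the design.

- Sure independence screening (Fan and Lv, 2008) needs lower bounds on marginal correlations.
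- Forward regression (Wang, 2009) and HOLP (Wang and Leng, 2016) need eigenvalue conditions.
- Best subset selection needs an identifiability margin (Guo, Zhu and Fan, 2020).

Random coefficients and random supports have been used to weaken such conditions. Bühlmann, Kalisch and Maathuis (2010) show that continuous coefficients are almost surely partially faithful, but their finite-sample theory assumes quantitative lower bounds. Candès and Plan (2009) treat random supports and signs for incoherent designs. Chandrasekaran, Meka and Stavropoulos (2025) give polynomial-time prediction for random supports and very ill-conditioned designs. None of these results gives (2) for every design. The idea of assessing a selection through subspaces appears in Taeb, Shah and Chandrasekaran (2020).

## Bayesian Approach

Posterior consistency for the distribution of the data needs no identifiability (Jiang, 2007). The split-and-merge theory of Liang (2014) and Song and Liang (2015) passes from such consistency to sure screening through its condition $(B_1)$, which forbids sparse linear surrogates for a true predictor. Other selection results use sparse eigenvalue or compatibility conditions (Narisetty and He, 2014; Castillo, Schmidt-Hieber and van der Vaart, 2015).

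Without such conditions the posterior can be spread over very many models with almost the same mean. We show that, under a continuous slab, these models typically lie close to one subspace of low dimension.

## Prior Specification

Let $(\xi,\beta)$ be drawn from a prior with $|\xi|\le k$, and let $y$ be drawn given $(\xi,\beta)$. The law of $\xi$ is arbitrary. We use two conditions, with constants $b\ge s>0$, $\rho>0$ and $\eta\ge0$.

$(A_1)$ For each $j\in\xi$, the conditional law of $\beta_j$ given $\xi$ and the other coefficients has a density bounded by $1/s$.

$(A_2)$ There is an estimator $\hat\mu(y)$ such that, with probability at least $1-\eta$,

$$\|\beta\|_\infty\le b\qquad\text{and}\qquad\|\hat\mu-X\beta\|\le\rho. \tag{3}$$

Condition $(A_1)$ holds for independent slabs with bounded densities. It also holds for the prior of Liang (2014), in which $\beta_\xi\mid\xi,\sigma^2\sim N(0,\sigma^2V_\xi)$ and $\sigma^2\sim IG(a_0,b_0)$. There the conditional mean of $\sigma^{-2}$, given $\xi$ and the other coefficients, is at most $(a_0+k/2)/b_0$. So one may take

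$$s^{-2}=\frac{a_0+k/2}{2\pi b_0}\,\max_{\xi,j}\,(V_\xi^{-1})_{jj}.$$

For $\varepsilon\sim N(0,\sigma^2I_n)$, the prediction bound in (3) is available for every design. Let $\hat\mu$ be the best least squares fit with $k$ predictors, and let $\Pi_U$ project onto the predictors in $U$. Comparing residual sums of squares gives $\|\hat\mu-X\beta\|\le2\max_{|U|\le2k}\|\Pi_U\varepsilon\|$. By Gaussian concentration and a union bound, with probability at least $1-\eta$,

$$\|\hat\mu-X\beta\|\le7\sigma\sqrt{k\log P+\log(1/\eta)}. \tag{4}$$

Theorem 1 below uses the likelihood only through $(A_2)$. It therefore applies to any regression model in which the linear predictor can be estimated.

## Posterior Screening Approach

Fix a tolerance $t$ and an integer $m$.

1. **Draw** $(\xi_a,\beta_a)$, $a=1,\dots,m$, independently from the posterior. Accept the draws that satisfy (3).
2. **Merge.** Start from $T=\emptyset$ and visit the accepted draws in order. While the current draw has a predictor farther than $t$ from the span of $T$, add its farthest predictor to $T$. Break ties by index.

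## Sure Screening for Arbitrary Designs

For an integer $d\ge k$ and $\delta\in(0,1)$, put

$$L=\frac{3\cdot10^4\,k(d+1)^3}{\delta^2},\qquad
t=\frac{\rho L}{s}\left(\frac{6\sqrt k\,L\,b\,P}{s}\right)^{k/(d+1-k)},\qquad
m=\lceil 2d/\delta\rceil. \tag{5}$$

**Theorem 1** [Sure Screening] Let $X$ be any design, and assume $(A_1)$ and $(A_2)$. With the choices (5), posterior screening satisfies

$$\Pr\{|T|\le d\ \text{ and }\ T\text{ covers }\xi\text{ at tolerance }t\}\ge1-\eta-\delta .$$

The probability is over the prior, the data and the draws.

**Corollary 1** Assume $(A_1)$, Gaussian noise of variance $\sigma^2$, and $\Pr(\|\beta\|_\infty>b)\le\delta$. For every design, posterior screening selects at most $d$ predictors and covers $\xi$ with probability at least $1-3\delta$, at the following tolerances.

(i) If $k$, $d$, $\delta$ and $b/s$ are fixed, then $t=O\big((\sigma/s)\sqrt{\log P}\,P^{k/(d+1-k)}\big)$.

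(ii) If $\Lambda=\log\{Pb/(s\delta)\}$ and $d=k+\lceil k\Lambda\rceil$, then $t^2\le C\sigma^2k^9\Lambda^7/(s^2\delta^4)$ for an absolute constant $C$.

Both parts follow by inserting (4) into (5). In (ii), the logarithm of the bracket in (5) is $O(\Lambda)$, so its power is bounded. Part (ii) gives $t=o(\sqrt n)$ when $k^9\log^7P=o(n)$ and the other constants are fixed. This allows $P$ to grow exponentially in a power of $n$.

The true model need not be drawn from a known prior.

**Theorem 2** [One Rule for All Models] Fix $X,k,s,b,\rho,\eta,\hat\mu,d$ and $\delta$. There is a randomized rule $T(y)$ with $|T|\le d$ that has the following property. Under every joint law of $(\xi,\beta,y)$ for which $|\xi|\le k$, conditions $(A_1)$ and $(A_2)$ hold, and $y$ has a Lebesgue density, the rule covers $\xi$ at the tolerance (5) with probability at least $1-\eta-\delta$.

In particular, the same rule works for every fixed $\xi$, without knowledge of the slab beyond the constants in the two conditions.

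## Lower Bounds

**Theorem 3** [Optimal Exponent] Fix $d\ge k\ge2$. There is $c=c(k,d)>0$ such that the following holds for all sufficiently large $P$ and all $n\ge d+1$. For Gaussian noise of variance $\sigma^2$, there are a design and a prior, with nonzero coefficients independent and uniform on $[1,2]$, under which every rule with $|T|\le d$ covers $\xi$ at tolerance

$$c\,\sigma P^{k/(d+1-k)}$$

with probability less than $1/2$.

This matches Corollary 1(i) up to a factor of order $\sqrt{\log P}$. It yields an exact screening size in polynomial dimension. Let $P=\lfloor n^\theta\rfloor$, fix $\sigma$ and $d\ge k\ge2$, and take $s=1$, $b=2$. Then a tolerance $o(\sqrt n)$ can be attained for all designs and all such priors, with probability tending to one, if and only if

$$d\ \ge\ k+\lfloor2k\theta\rfloor .$$

For sufficiency, let $\delta$ tend to zero slowly in (5). The case $d=k$ of Theorem 3 also shows that reporting one model of the true size, however it is chosen, can require a tolerance of order $\sigma P^k$.

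**Example** [Fixed Coefficients] Condition $(A_1)$ cannot be dropped. Let $N=\min(n-1,\lfloor P/2\rfloor)$, take orthonormal vectors $e_0,\dots,e_N$, and use the predictors $A(e_0\pm e_i)$, $1\le i\le N$, with $A=\sqrt{n/2}$. Model $i$ consists of the $i$th pair, with coefficients $(1,1)$. All these models give the same law for $y$.

If a subspace with projection $\Pi$ covers model $i$ at tolerance $A/2$, then $\|\Pi e_i\|^2\ge3/4$. Since $\sum_i\|\Pi e_i\|^2\le d$, at most $4d/3$ models are covered. Hence every rule has, for some $i$, success probability at most $4d/(3N)$.

## Variable Screening for Split Data

When the blocks are independent, Theorem 1 can be applied in parallel. No condition is needed within a block.

Suppose that $X$ is random, with independent, identically distributed, centered Gaussian rows, and that its columns form $K$ independent blocks $X^{(1)},\dots,X^{(K)}$. The covariance within a block may be singular. Let the noise be Gaussian and independent of $(X,\xi,\beta)$. Let the prior be independent of $X$ and satisfy $(A_1)$, with $\|\beta\|_\infty\le b$ and $\operatorname{Var}(y_1\mid\beta)\le v^2$ almost surely. Define $\rho$ by the right side of (4) with $v$ in place of $\sigma$.

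Block $i$ computes its best fit $\hat\mu_i$ with at most $k$ predictors. If $\|\hat\mu_i\|\le\rho$, it returns nothing. Otherwise it runs posterior screening on its own predictors. For this it uses the posterior given $y$, $X^{(i)}$ and the event that $\xi$ meets the block.

**Corollary 2** In this setting, with probability at least $1-2K\eta-2k\delta$, the merged set has at most $kd$ predictors and covers $\xi$ at the tolerance (5).

## Proof of the Screening Theorem

The main task is to show that the merge rarely collects more than $d$ predictors. If it did so often, we could construct an algebraic surface that the mean crosses very often as one coefficient varies. But the mean then moves along a line, and the number of crossings is limited by the degree of the surface.

The strategy of bisecting many small cells and counting crossings is due to Guth (2010), who used it for the endpoint case of the multilinear Kakeya inequality of Bennett, Carbery and Tao (2006). It descends from Dvir (2009). Lemmas 1 and 2 adapt it to posterior draws, with constants polynomial in the dimension. The change of coordinates in Lemma 2 is that of Lewis (1978).

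### Two geometric lemmas

Let $q\ge2$. For a nonzero polynomial $f$ on $\mathbb R^q$, let $Z$ be its zero set, $dS$ the $(q-1)$-dimensional surface measure on $Z$, and $\nu$ the unit normal, which is defined almost everywhere. Say that $f$ *bisects* an open set if $\{f>0\}$ and $\{f<0\}$ each contain half of its volume. We use two classical facts.

- **Polynomial ham sandwich theorem** (Stone and Tukey, 1942). If $\binom{D+q}{q}>N$, then any $N$ bounded open subsets of $\mathbb R^q$ are bisected by one nonzero polynomial of degree at most $D$.
- **Isoperimetry in the cube** (Hadwiger, 1972; Barthe and Maurey, 2000). A subset of the open unit cube with volume $1/2$ has relative perimeter at least 1. So if $f$ bisects an open cube of side $\tau$, the part of $Z$ in that cube has area at least $\tau^{q-1}$.

**Lemma 1** Let $f\ne0$ have degree at most $D$, let $\psi$ be a probability density on $\mathbb R^q$, and let $z_0,v\in\mathbb R^q$. If the real random variable $U$ has a density bounded by $1/s$, then

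$$E\int_Z\psi(z-z_0-Uv)\,|\langle\nu,v\rangle|\,dS(z)\le D/s .$$

*Proof.* We may assume $v\ne0$. The map $(u,z)\mapsto z-uv$ from $\mathbb R\times Z$ to $\mathbb R^q$ has Jacobian $|\langle\nu,v\rangle|$. By the density bound and the area formula, the left side is at most

$$\frac1s\int_{\mathbb R^q}\psi(w-z_0)\,\#\{u:w+uv\in Z\}\,dw .$$

For $w\notin Z$, the polynomial $u\mapsto f(w+uv)$ is nonzero and has at most $D$ roots. The set $Z$ has volume zero. ∎

**Lemma 2** Let $v_1,\dots,v_q$ be random vectors in $\mathbb R^q$ taking finitely many values. Let $\{\mathcal E_c\}$ be a finite nonempty family of events with probabilities $p_c>0$, and suppose that $|\det(v_1,\dots,v_q)|\ge W_c>0$ on $\mathcal E_c$. Let $B_c$ be open cubes of side $h$, which may overlap. Then there are $D\ge1$ and a nonrandom polynomial $f\neq0$ of degree at most $D$ such that

$$\sum_cE\Big[1_{\mathcal E_c}\sum_{l=1}^q\frac1{h^q}\int_{Z\cap B_c}|\langle\nu,v_l\rangle|\,dS\Big]\ \ge\ \frac{D\sum_cp_c}{2qh\,(\sum_cW_c^{-1})^{1/q}}. \tag{6}$$

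*Proof.* For each $c$, let $M_c$ minimize $E[1_{\mathcal E_c}\sum_l\|Mv_l\|]$ over matrices $M$ of determinant 1. A minimizer exists, because on $\mathcal E_c$ the $v_l$ form a basis and the objective is therefore coercive. Differentiating along $e^{uH}M_c$, with $H$ symmetric of trace zero, gives

$$E\Big[1_{\mathcal E_c}\sum_l\frac{(M_cv_l)(M_cv_l)^T}{\|M_cv_l\|}\Big]=\kappa_cI$$

for some $\kappa_c$. Take traces, and apply the arithmetic–geometric mean inequality and Hadamard's inequality. This gives $\kappa_c\ge p_cW_c^{1/q}$. For a unit vector $\nu$ we have $|\langle\nu,w\rangle|\ge\langle\nu,w\rangle^2/\|w\|$, and hence

$$E\Big[1_{\mathcal E_c}\sum_l|\langle\nu,M_cv_l\rangle|\Big]\ge p_cW_c^{1/q}. \tag{7}$$

Put $\tau_c=\tau W_c^{1/q}$. For small enough $\tau$, each set $M_cB_c$ contains $n_c$ disjoint open cubes of side $\tau_c$, where

$$\tfrac12(h/\tau_c)^q\le n_c\le(h/\tau_c)^q .$$

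Let $N=\sum_cn_c$ and $D=\lfloor qN^{1/q}\rfloor$. Then $\binom{D+q}q\ge(1+D/q)^q>N$. So some $f$ of degree at most $D$ bisects the preimages under the $M_c$ of all these cubes. Moreover,

$$D\le\frac{qh}{\tau}\Big(\sum_cW_c^{-1}\Big)^{1/q}. \tag{8}$$

By the area formula,

$$\int_{Z\cap B}|\langle\nu,v\rangle|\,dS=\int\#\{u\in[0,1]:w+uv\in Z\cap B\}\,dw .$$

This quantity is unchanged when a volume-preserving linear map is applied to $Z$, $B$ and $v$. We may therefore compute term $c$ of (6) after applying $M_c$. The surface $M_c(Z\cap B_c)$ has area at least $n_c\tau_c^{q-1}\ge h^q/(2\tau_c)$. By (7), term $c$ is at least $p_cW_c^{1/q}/(2\tau_c)=p_c/(2\tau)$. Sum over $c$ and use (8). ∎

### The size of the merged set

**Proposition 1** Assume $(A_1)$. Let $q>k$ be an integer, and put

$$H=(eP/k)^k\,(1+k^{3/2}bt/\rho)^k .$$

For any $m$ and $t>0$, posterior screening satisfies

$$\Pr(|T|\ge q)\le3600\,mkq^2\,\frac{\rho}{st}\,H^{1/q}.$$

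*Proof.* Let $\mathcal E=\{|T|\ge q\}$, and assume that it has positive probability. Write $\mu_a=X\beta_a$. On $\mathcal E$, let $x_{j(1)},\dots,x_{j(q)}$ be the first $q$ selected predictors, and let $a(l)$ be the draw that supplied $j(l)$.

*Step 1: cells.* For a model $\zeta$ with $|\zeta|\le k$, pick its predictors successively, each time taking the one farthest from the span of the earlier picks and breaking ties by index. Let $r_1\ge\dots\ge r_k\ge0$ be the resulting distances, padded with zeros. Put

$$\omega(\zeta)=t^q\prod_{i=1}^k\max(r_i/t,1).$$

If the first accepted draw has model $\zeta$, the merge begins by selecting the picks with $r_i>t$. Every later selection is also farther than $t$ from the current span. So on $\mathcal E$, the parallelepiped spanned by $x_{j(1)},\dots,x_{j(q)}$ has $q$-dimensional volume at least $\omega(\zeta)$.

In the Gram–Schmidt basis of these picks, every predictor of $\zeta$ has $i$th coordinate at most $r_i$ in absolute value. The mean of an accepted draw with model $\zeta$ therefore has $i$th coordinate in $[-kbr_i,kbr_i]$. Cut these intervals into pieces of length at most $2\rho/\sqrt k$. This partitions the possible means into boxes of radius at most $\rho$. Their number is at most

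$$\prod_i(1+k^{3/2}br_i/\rho)\le(1+k^{3/2}bt/\rho)^k\,\omega(\zeta)/t^q .$$

A *cell* $c$ is a model $\zeta_c$ together with one of its boxes, whose center we call $z_c$. There are at most $(eP/k)^k$ models, so

$$\sum_c\omega(\zeta_c)^{-1}\le H/t^q. \tag{9}$$

Assign each outcome in $\mathcal E$ to the cell of its first accepted draw. Any two accepted means are within $2\rho$ of each other. Hence $\|\mu_{a(l)}-z_c\|\le3\rho$ for all $l$.

*Step 2: projection to $\mathbb R^q$.* Let $G$ be an independent $q\times n$ matrix of standard normal variables, and put $v_l=Gx_{j(l)}$. Fix an outcome in $\mathcal E$, with cell $c$. We claim that, with probability at least $1/2$ over $G$,

$$\max_l\|G(\mu_{a(l)}-z_c)\|_\infty\le6\rho\sqrt q,\qquad
|\det(v_1,\dots,v_q)|\ge W_c:=(\sqrt q/27)^q\,\omega(\zeta_c). \tag{10}$$

The first inequality fails with probability at most $2q^2e^{-2q}<1/4$.

For the second, the squared determinant is the squared volume of the parallelepiped multiplied by $Y=\prod_{i=1}^q\chi_i^2$, with independent factors. By convexity,

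$$E(\chi_i^2/i)^{-1/4}\le E(\chi_1^2)^{-1/4}<2 .$$

Markov's inequality gives $(Y/q!)^{-1/4}\le4^q$ with probability at least $1-2^{-q}\ge3/4$. On that event, $\sqrt Y\ge\sqrt{q!}\,16^{-q}\ge(\sqrt q/27)^q$. This proves the claim.

By Fubini's theorem, we can fix a nonrandom $G$ such that the part $\mathcal E'$ of $\mathcal E$ on which (10) holds has probability at least $\Pr(\mathcal E)/2$. Let $\mathcal E_c$ be the part of $\mathcal E'$ assigned to cell $c$, and drop the cells of probability zero.

*Step 3: crossings.* Put $h=12\rho q^{3/2}$, and let $B_c$ be the cube of side $h$ centered at $Gz_c$. Take $f$ and $D$ from Lemma 2. Let $\psi$ be the uniform density on the cube of side $h(1+1/q)$ centered at the origin. By (10), on $\mathcal E_c$,

$$h^{-q}1_{B_c}(z)\le e\,\psi(z-G\mu_{a(l)})\qquad\text{for all } z \text{ and } l .$$

The events $\mathcal E_c$ are disjoint, and the pairs $(a(l),j(l))$ are distinct. The left side of (6) is therefore at most

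$$e\sum_{a=1}^mE\sum_{j\in\xi_a}\int_Z\psi(z-G\mu_a)\,|\langle\nu,Gx_j\rangle|\,dS(z). \tag{11}$$

Each term in (11) involves only one draw, and the marginal law of a posterior draw is the prior. Condition on its model and on all its coefficients except the $j$th. Then $G\mu_a$ is a fixed vector plus the remaining coefficient times $Gx_j$. By $(A_1)$ and Lemma 1, (11) is at most $emkD/s$.

Compare this with (6), cancel $D$, and use (9):

$$\frac{\Pr(\mathcal E)}2\ \le\ \frac{emk}s\cdot2qh\cdot\frac{27H^{1/q}}{\sqrt q\,t}\ =\ 648e\,mkq^2\frac{\rho}{st}H^{1/q}.$$

Since $1296e<3600$, the proposition follows. ∎

### Proof of Theorem 1

Put $q=d+1$, $\Gamma=st/\rho$ and $J=6\sqrt k\,LbP/s$. Then $\Gamma/L=J^{k/(q-k)}$. Since $b\ge s$ and $\Gamma\ge1$,

$$H\le(6\sqrt k\,Pb\Gamma/s)^k=(J\Gamma/L)^k=(\Gamma/L)^q .$$

Also $m\le2q/\delta$. Proposition 1 gives

$$\Pr(|T|>d)\le\frac{7200\,kq^3}{\delta L}\le\frac\delta4 .$$

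Regard the true pair $(\xi,\beta)$ as draw $m+1$. Given $y$, all $m+1$ draws are independent and identically distributed. Let $U_a$ be the event that draw $a$ satisfies (3) and is not covered by the set built from the earlier draws. That set increases with $a$, so $\Pr(U_a)$ is nonincreasing.

Each occurrence of $U_a$ with $a\le m$ adds a predictor to $T$. Therefore

$$\Pr(U_{m+1})\le\frac1mE\sum_{a=1}^m1_{U_a}\le\frac dm+\Pr(|T|>d)\le\frac{3\delta}4 .$$

The conclusion can fail only if the true pair violates (3), or $|T|>d$, or $U_{m+1}$ occurs. These events have total probability at most $\eta+\delta$. ∎

## Proofs of the Remaining Results

### Proof of Theorem 2

Let $\mathcal F$ be the class of joint laws in the statement. Condition $(A_1)$ says that

$$E[1_{j\in\xi}\,g(\xi,\beta_{-j},\beta_j)]\le\frac1sE\Big[1_{j\in\xi}\int g(\xi,\beta_{-j},u)\,du\Big]$$

for all $j$ and all nonnegative measurable $g$. This is linear in the law. The other requirements are also preserved by mixtures, so $\mathcal F$ is convex.

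A randomized rule is a finite family $(\phi_T)_{|T|\le d}$ of nonnegative elements of $L^\infty(\mathbb R^n)$ that sum to 1. These rules form a convex, weak-* compact set. The probability of covering $\xi$ is affine in the rule and in the law. It is weak-* continuous in the rule because $y$ has a density.

Under these conditions, the minimax theorem of Fan (1953) allows the maximum over rules to be exchanged with the infimum over $\mathcal F$. For each law in $\mathcal F$, Theorem 1 supplies a rule with success probability at least $1-\eta-\delta$, after replacing any output larger than $d$ by the empty set. ∎

### Proof of Theorem 3

By scaling, take $\sigma=1$. Put $r=d+1-k$ and $N=\lfloor P/k\rfloor$. We use a random design with $k$ groups of $N$ predictors,

$$x_{i,l}=A\,(e_i,\ u_{i,l},\ 0)\in\mathbb R^k\times\mathbb R^r\times\mathbb R^{n-d-1}.$$

The $u_{i,l}$ are independent $N(0,I_r)$, and $A\ge1$ is chosen below. Any remaining predictors are zero. The model takes one uniformly chosen predictor $l_i$ from each group. Write $u_i=u_{i,l_i}$.

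Reveal the coefficients $\beta=(\beta_1,\dots,\beta_k)$ to the rule. The only informative part of $y$ is then

$$z=\sum_i\beta_iu_i+g/A,\qquad g\sim N(0,I_r).$$

*Step 1: covering forces $u_1$ into a thin slab.* Choose $R$ so that $\Pr(\max_i\|u_i\|>R)\le1/8$. The selected span lies in $\mathbb R^{d+1}$ and has a unit normal $(\theta',\theta'')\in\mathbb R^k\times\mathbb R^r$. Covering at tolerance $\gamma A$ implies

$$|\theta_i'+\langle\theta'',u_i\rangle|\le\gamma\qquad\text{for all } i .$$

Suppose that $\gamma\le1/(2\sqrt k)$ and $\max_i\|u_i\|\le R$. Then $1\le\sqrt k(\gamma+R\|\theta''\|)+\|\theta''\|$, so $\|\theta''\|\ge1/\{2(\sqrt kR+1)\}$. Thus $u_1$ is within $w=2\gamma(\sqrt kR+1)$ of an affine hyperplane chosen by the rule.

Fix $\gamma$ so that also $4w\le1/8$. Partition the ball of radius $R$ into finitely many Borel sets $Q$ of diameter at most $w$. Let $\mathcal Q$ consist of those that come within $w$ of the hyperplane. Their union lies in a slab of half-width $2w$. It remains to bound the probability that $u_1$ falls in this union.

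*Step 2: the design gives little information about $u_1$.* Put $\lambda=\|\beta\|^2+A^{-2}\le5k$. Given only $(z,\beta)$, the vector $u_1$ is Gaussian with covariance $(1-\beta_1^2/\lambda)I_r$. Since $k\ge2$, this is at least $I_r/5$. Every fixed slab of half-width $2w$ therefore has conditional probability at most $4w$.

Let $E_0$ denote expectation when the design and $(z,\beta)$ are independent with their original marginal laws. Let $\ell(u_1,\dots,u_k)$ be the density of $z$ given $(\beta,u_1,\dots,u_k)$, divided by its density given $\beta$. Define

$$F_Q=N^{-k}\sum_{l_1,\dots,l_k}\ell(u_{1,l_1},\dots,u_{k,l_k})\,1\{u_{1,l_1}\in Q\}.$$

Then $E_0(F_Q\mid z,\beta)=\Pr(u_1\in Q\mid z,\beta)$. A change of measure gives

$$\Pr\Big(u_1\in\bigcup_{Q\in\mathcal Q}Q\Big)=E_0\sum_{Q\in\mathcal Q}F_Q\le4w+\sum_{\text{all }Q}E_0\sqrt{\operatorname{Var}_0(F_Q\mid z,\beta)}. \tag{12}$$

Consider two terms of $F_Q$ whose indices agree exactly in the groups $B$. They are conditionally independent if $B$ is empty. Otherwise their conditional covariance is at most

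$$E_0\big[\{E_0(\ell\mid u_B,z,\beta)\}^2\mid z,\beta\big]\le(\lambda/\lambda_B)^{r/2}e^{\|z\|^2/(2\lambda)},\qquad\lambda_B=\lambda-\sum_{i\in B}\beta_i^2 .$$

Indeed, the inner expectation has mean 1 and is bounded by the right side. The fraction of such pairs of terms is at most $N^{-|B|}$.

For a proper subset $B$ we have $\lambda_B\ge1$, and for the full set $\lambda_B=A^{-2}$. Also $E_0e^{\|z\|^2/(4\lambda)}=2^{r/2}$. The last sum in (12) is therefore at most

$$C(k,d)\,(N^{-1}+A^rN^{-k})^{1/2}.$$

Take $A=(\epsilon N^k)^{1/r}$ with $\epsilon=\epsilon(k,d)$ small. For large $P$ we have $A\ge1$, and this bound is at most $1/8$.

Every rule thus covers $\xi$ at tolerance $\gamma A$ with probability at most $3/8$, on average over the design. Apply this to the rule that is optimal for each design, and fix a design attaining at most the average. Finally, $\gamma A\ge cP^{k/r}$. ∎

### Proof of Corollary 2

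Let $\mu_i$ be the contribution of block $i$ to $X\beta$. Given $(\xi,\beta,X^{(i)})$, the vector $y-\mu_i$ is centered Gaussian with covariance $v_i^2I_n$, where $v_i\le v$. By (4), outside an event of probability $K\eta$, we have $\|\hat\mu_i-\mu_i\|\le\rho$ for all $i$. Then the blocks that miss $\xi$ return nothing.

Conditionally on $X^{(i)}$ and on $\xi$ meeting block $i$, conditions $(A_1)$ and $(A_2)$ hold for that block. At most $\min(k,K)$ blocks meet $\xi$. By Theorem 1, posterior screening would fail in one of them with probability at most $K\eta+k\delta$.

Finally, a block that meets $\xi$ and is stopped by the initial test has $\|\mu_i\|\le2\rho$. If it contains a true predictor with $\|x_j\|>t$, this confines $\beta_j$, given the design and the other coefficients, to an interval of length at most $4\rho/t$. By $(A_1)$, the total probability of such events is at most $4k\rho/(st)\le4k/L\le\delta$. True predictors of norm at most $t$ are covered by any set. Adding the three bounds proves the corollary. ∎

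## Time Complexity Analysis

Posterior screening needs $O(d/\delta)$ independent posterior draws. Given the draws and $\hat\mu$, and stopping if $|T|$ exceeds $d$, the merge takes $O(mnkd)$ arithmetic operations. The acceptance test can be omitted at an additional error probability of at most $m\eta$, because each draw has the same joint law with $y$ as the true pair. In that case $\hat\mu$ need not be computed.

We do not bound the cost of producing the draws. The rule of Theorem 2 comes from a minimax argument and is not claimed to be efficient.

## Discussion

- Under a continuous slab, accurate prediction implies sure screening in span for every design. No identifiability, faithfulness or eigenvalue condition is needed.
- For fixed $d\ge k\ge2$, the exponent $k/(d+1-k)$ is exact. A design of rank $d+1$ is already the worst case, up to a factor of order $\sqrt{\log P}$.
- Randomness in the coefficients changes the answer. With $k$ fixed and $P$ polynomial in $n$, a bounded number of predictors suffices at tolerance $o(\sqrt n)$. For arbitrary fixed coefficients, order $\min(n,P)$ may be needed.
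- The powers of $k$ and $\log P$ in Corollary 1(ii) are not claimed to be optimal. The theorem does not cover the whole range $k\log P=o(n)$ in which prediction is possible.
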